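# Avalanches of a single noisy brain wave mode: exponent, bump and cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does one nonlinear brain wave mode, with fixed coefficients and additive white noise, produce scale free avalanches in its own time course? We answer this for the mode equation of Galinsky and Frank, with real nonlinear damping $\alpha\ge0$, phase coupling $R_\phi>0$, amplitude coupling $R_a$ and phase shift $\Phi$, leaving aside the boundary cases $R_a\sin\Phi=\pm\alpha$. The size $S$ of a threshold excursion is the time integral of the squared amplitude. For $|R_a\sin\Phi|<\alpha$ sizes have exponentially bounded tails, even at the critical frequency. For $R_a\sin\Phi>\alpha$ the mode can blow up. For $R_a\sin\Phi<-\alpha$ sizes have an exact power law tail at every frequency, with exponent $\tau=1+R_\phi/(|R_a\sin\Phi|-\alpha)$. In the scaling limit of weak real cubic saturation $\varepsilon$, this law becomes $e^{\varepsilon S}(e^{\varepsilon S}-1)^{-\tau}$, which has a bump before its cutoff precisely when $\tau<2$. The method also gives the exact tail of the stationary density of noise stabilized complex polynomial flows, away from their incoming rays.

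---

Neuronal avalanches are bursts of cortical activity whose sizes and durations follow power laws with exponents near $3/2$ and $2$ [1]. They are usually attributed to critical branching [2]. Galinsky and Frank [3] proposed instead that they come from nonlinear wave modes near a critical frequency. They obtained both exponents, a steep cutoff, and the small bump that precedes the cutoff in the data.

Those distributions are built by sweeping the frequency or wave number of a deterministic mode, and reading the fraction of a period occupied by a spike as a probability. Each member of this family repeats a single spike forever. An experiment, however, thresholds a fluctuating signal and counts its events. It is therefore natural to ask what that procedure gives for one mode driven by noise, and whether the power law and the bump survive.

The closest rigorous work concerns stabilization by noise. Large loops of a planar quadratic flow were identified as a source of algebraic tails in models of inertial particles [4]. Ergodicity of such flows was proved in [5,6], and a transition to explosion was located in [7]. For $dz=(z^{n+1}+\text{lower order terms})\,dt+\sigma\,dB$, Herzog and Mattingly [8] proved that the stationary moments are finite exactly below order $2n$, and bounded the stationary density from below. They derived the statistics of spike heights heuristically. To our knowledge, exact tail asymptotics have not been proved even for $n=1$, which is a special case of the brain wave equation.

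In this Letter we determine when the noisy mode has scale free avalanches, and we compute their exponent and cutoff function. The proof bounds the occupation density by an explicit supersolution of the Fokker–Planck equation and then follows large spikes backward in time. In that direction a rare escape becomes a stable descent from infinity.

Our starting point is the amplitude equation derived in [3] from a cubic wave Hamiltonian, with noise and an optional saturation term added:

$$
da=\left[\Gamma a+\beta_{a^\dagger}|a|^2+\beta_a a^2-\alpha a|a|-\varepsilon a|a|^2\right]dt+\sigma\,dB. \tag{1}
$$

Here $\Gamma=\gamma+i\omega$ is arbitrary, $B$ is a standard planar Brownian motion, $\sigma>0$ is fixed, $\alpha\ge0$ and $0\le\varepsilon\le1$. The equation of [3] has $\varepsilon=\sigma=0$. After a rotation of the plane, the drift for $a=Ae^{i\phi}$ takes the amplitude/phase form

$$
\dot A=\gamma A+A^2\left[R_a\cos(\phi-\Phi)-\alpha\right]-\varepsilon A^3,\qquad \dot\phi=\omega+R_\phi A\cos\phi .
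$$

We assume $R\equiv R_\phi>0$. A further rotation, $\theta=\phi+\pi/2$, gives

$$
\begin{aligned}
\dot A&=\gamma A+A^2h(\theta)-\varepsilon A^3,\qquad \dot\theta=\omega+RA\sin\theta,\\
h(\theta)&=\mu\cos\theta+q\sin\theta-\alpha(1-\cos\theta),
\end{aligned}\tag{2}
$$

where $\mu=-R_a\sin\Phi-\alpha$ and $q=R_a\cos\Phi$. At large amplitude the ray $\theta=0$ repels and the ray $\theta=\pi$ attracts. The growth coefficients on these rays are $h(0)=\mu$ and $h(\pi)=-\mu-2\alpha$. When $\mu>0$ we put

$$
\nu=\frac R\mu,\qquad f(\theta)=e^{q\theta/\mu}\left(\cos\frac\theta2\right)^{2\alpha/\mu},\quad |\theta|<\pi. \tag{3}
$$

Fix any two thresholds $0<A_-<A_+$. An avalanche starts at a point $a_0$ with $|a_0|=A_+$ and ends at the first time $T$ with $A=A_-$. Its size is $S=\int_0^TA^2dt$. Under the assumptions above we prove four statements.

*(i) If $|R_a\sin\Phi|<\alpha$, then $P(S>s)+P(T>s)\le Ce^{-cs}$. The constants $c,C>0$ are uniform in $a_0$, in $\varepsilon$, and in $\Gamma$ on bounded sets.*

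*(ii) If $R_a\sin\Phi>\alpha$ and $\varepsilon=0$, an avalanche blows up in finite time with positive probability.*

*(iii) If $R_a\sin\Phi<-\alpha$, that is $\mu>0$, there is a continuous function $C_S(a_0)>0$, independent of $\varepsilon$, such that*

$$
P(S>s)=(1+o(1))\,C_S(a_0)\left(\frac{\varepsilon}{e^{\varepsilon s}-1}\right)^{\nu},\qquad s\to\infty. \tag{4}
$$

*For every fixed $x_0$ this is uniform in $a_0$ and in $0\le\varepsilon\le x_0/s$. At $\varepsilon=0$ the last factor means $s^{-\nu}$.*

*(iv) If $\mu>0$ and $\varepsilon=0$, the mode almost surely never blows up, $P(T>t)\le Ce^{-ct}$, and $P(\max_{t\le T}A>s)\sim C_H(a_0)s^{-\nu}$ with $C_H>0$. There is a unique stationary probability density $\rho$ in the plane, and for some $C_\rho>0$*

$$
A^{3+\nu}\rho(Ae^{i\theta})\longrightarrow C_\rho f(\theta),\qquad A\to\infty, \tag{5}
$$

*locally uniformly in $|\theta|<\pi$.*

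Statement (i) covers the range $\alpha>R_a$ in which the critical frequency is found in [3], and also the wider range $\alpha>R_a|\sin\Phi|$ used later [9]. Because (4) is uniform in $a_0$, it can be averaged over any distribution of starting points, including the one generated by a long recording.

We take $\mu>0$ first. Write the drift as $b(a)=\Gamma a+N_\varepsilon(a)$, and let

$$
L=b\cdot\nabla+\tfrac12\sigma^2\Delta,\qquad L^*g=\tfrac12\sigma^2\Delta g-\operatorname{div}(bg).
$$

The letters $c,C$ denote positive constants that do not depend on $\varepsilon$, on $a_0$, or on the radii $r,\ell$ introduced below.

The orbits of the nonlinear part $N_\varepsilon$ can be found exactly, because they obey an equation that is linear in $1/A$,

$$
R\sin\theta\,\frac{d}{d\theta}\frac1A=\varepsilon-\frac hA .
$$

The function $m=f|\sin\theta|$ satisfies $\mu\sin\theta\,m'/m=h$. The loops that leave the origin along $\theta=0$ and return along $\theta=\pm\pi$ are therefore

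$$
A=\frac{K\,m(\theta)^{1/\nu}}{1+\varepsilon KJ(\theta)},\qquad J(\theta)=\int_0^\theta\frac{m(\theta')^{1/\nu}}{R\sin\theta'}\,d\theta', \tag{6}
$$

with a label $K>0$. Along a loop $A^2dt=K\,dJ/(1+\varepsilon KJ)$, so its size is

$$
\mathcal S_\pm(K)=\varepsilon^{-1}\ln(1+\varepsilon KJ_\pm),\qquad J_\pm=J(\pm\pi)\in(0,\infty). \tag{7}
$$

The function $w=J/m^{1/\nu}$ is smooth through $\theta=0$, as the substitution $\theta'=v\theta$ in (6) shows. Where $\varepsilon Aw<1$, define

$$
\Xi=\mu f\sin\theta\,(A^{-1}-\varepsilon w)^{\nu},\qquad \rho_\varepsilon=A^{-3-\nu}f\,(1-\varepsilon Aw)^{\nu-1}. \tag{8}
$$

By (6), $\Xi=\pm\mu K^{-\nu}$ is constant on orbits. For the flow of $N_\varepsilon$, differentiation gives $A\rho_\varepsilon\dot\theta=-\partial_A\Xi$, and hence $A\rho_\varepsilon\dot A=\partial_\theta\Xi$. Thus $\operatorname{div}(\rho_\varepsilon N_\varepsilon)=0$, and on each side of the ray the loops with label above $K$ carry flux $\mu K^{-\nu}$. The main task is to prove that noise fills the large loops with exactly this flux, up to a constant factor.

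We need two estimates in the annulus $A_-<A<r$, where $r$ is large and $\varepsilon r\le\delta_0$ for a small constant $\delta_0$. Let $T_r$ be the exit time from this annulus. Both estimates rest on the positivity of $h\cos\theta$ at $\theta=0$ and $\theta=\pi$, which gives, for some $M_0$,

$$
h\cos\theta+M_0\sin^2\theta\ge c\quad\text{for all }\theta. \tag{9}
$$

The first estimate controls time. For $\ell>0$ let $\chi=A/(A+\ell)$ and $F_\ell=(M-\chi)\cos\theta$. If $M$ is large and $\delta_0$ is small, then

$$
\begin{aligned}
LF_\ell={}&-(M-\chi)(\omega+RA\sin\theta)\sin\theta\\
&-\chi(1-\chi)(\gamma+Ah-\varepsilon A^2)\cos\theta+O(A^{-2})\\
\le{}&-\frac{c\,\ell A^2}{(A+\ell)^2}+\frac CA .
\end{aligned}\tag{10}
$$

Here we used (9) and absorbed the terms in $\omega$ and $\gamma$ by completing squares.

For $\ell=1$ the right side is below a negative constant outside a fixed disc. Since $F_1$ is bounded, the mean time to reach that disc or to exit is bounded. From inside the disc, ellipticity gives a probability at least $c$ of exiting within unit time. The Markov property now bounds the mean of $T_r$. Applying Dynkin's formula to (10) for general $\ell$, we obtain for every starting point $z$ in the annulus

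$$
E_zT_r\le C,\qquad E_z\int_0^{T_r}A^2\,\mathbf 1_{\{A\le\ell\}}\,dt\le C\ell. \tag{11}
$$

The second estimate controls the occupation density $G_r(z)$ of the mode started at $a_0$ and stopped at $T_r$. This Green function is positive, solves $L^*G_r=0$ away from $a_0$, and vanishes on the boundary [10]. Its integral is $ET_r\le C$. Interior elliptic estimates therefore bound it uniformly on any fixed circle $A=A_1>A_+$. We compare it with

$$
\bar\rho=A^{-3-\nu}\exp\left(\frac q{2\mu}\sin2\theta-\tilde M\cos\theta\right),\qquad \tilde M=M+A^{-1/2}-(\varepsilon A)^{1/2}.
$$

Put $\kappa=A^{-1/2}+(\varepsilon A)^{1/2}$. Using $\operatorname{div}N_0=A(3h+R\cos\theta)$, we find

$$
-\frac{L^*\bar\rho}{A\bar\rho}=\nu\alpha(1-\cos\theta)+(R\tilde M-2\nu q\sin\theta)\sin^2\theta+\frac\kappa2\,h\cos\theta+O(\kappa^2).
$$

The remainder contains the linear, cubic and diffusion terms. For large $M$, (9) shows that the right side is at least $c\kappa-C\kappa^2$. This is positive on $A_1\le A\le r$ once $A_1$ is large and $\delta_0$ is small.

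The ratio $G_r/\bar\rho$ thus solves an elliptic equation with negative zeroth order coefficient, and the maximum principle gives

$$
G_r\le CA^{-3-\nu},\qquad A_1\le A\le r. \tag{12}
$$

Take a smooth radial function that rises from $0$ at $r/2$ to $1$ at $r$. Its image under $L$ is $O(r)$, so Dynkin's formula and (12) give

$$
P\big(A(T_r)=r\big)\le Cr^{-\nu}. \tag{13}
$$

The same holds from any fixed starting circle, with a different constant. For $\varepsilon=0$ this excludes blow-up. Letting $r\to\infty$ in (11) then gives $\sup_zE_zT<\infty$, and the Markov property yields the exponential bound on $T$ in (iv).

These estimates also limit the size $S^{(r)}=\int_0^{T_r}A^2dt$ collected inside the annulus. Split it into contributions $S_\ell$ from dyadic shells $\ell/2<A\le\ell$. By (11) and (12), $ES_\ell\le C\ell^{1-\nu}$. Kac's moment formula [11] gives

$$
ES_\ell^k\le k!\,\big(\sup_zE_zS_\ell\big)^{k-1}ES_\ell\le C_k\,\ell^{k-\nu}.
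$$

Fixing an integer $k>\nu$ and summing with Minkowski's inequality, we get

$$
E\big(S^{(r)}\big)^k\le Cr^{k-\nu}. \tag{14}
$$

We now sharpen (12) to a limit. Choose $\theta_0\in(0,\pi/2)$ so that $h\ge\mu/2$ in the cone $|\theta|\le\theta_0$. Decrease $\delta_0$ so that $\delta_0\le\mu/8$ and $\delta_0w\le1/2$ in this cone. We claim that there is a continuous function $U(a_0)>0$ with

$$
\frac{G_r(z)}{\rho_\varepsilon(z)}\longrightarrow U(a_0) \tag{15}
$$

as $|z|\to\infty$ in the cone, uniformly under the constraints $|z|\le r-2$ and $\varepsilon r\le\delta_0$.

Take any such sequence, with $a_0$ convergent. Then $r\to\infty$ and $\varepsilon\to0$. For a fixed radius $r'$, the Green function $G_{r'}$ depends continuously on $\varepsilon$ and $a_0$. Moreover $\int(G_r-G_{r'})\le Cr'^{-\nu}$ by (11) and (13). Together with interior estimates, this shows that $G_r$ converges locally uniformly on $A>A_+$. Its limit $G_\infty>0$ is the occupation density of a whole avalanche at $\varepsilon=0$.

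To pass from bounded sets to infinity, consider the reversed equation

$$
dZ=-b(Z)\,dt+d\xi,\qquad Z_0=z,
$$

where $\xi$ is $\sigma$ times a planar Brownian motion. Stop it at the time $t_*$ that is the smaller of a small constant $t_0$ and the first time $|\xi|=1$. This time does not depend on $z$. Subtracting the noise leaves an ordinary differential equation. Pathwise control in a cone was used for the forward flow in [12].

Write $Y=Z-\xi=e^{i\theta}/u$. Then $\dot Y=-N_\varepsilon(Y)+O(|Y|)$, that is,

$$
\dot u=h(\theta)-\frac\varepsilon u+e_1,\qquad u\dot\theta=-R\sin\theta+e_2, \tag{16}
$$

with $e_i=O(u)$. At $\varepsilon=0$ the derivatives $\partial_\theta e_i$ and $u\,\partial_ue_i$ are also $O(u)$, because $N_0$ has bounded second derivatives. For small $t_0$ and large $|z|$, (16) keeps $Y$ in the cone with $c\le\dot u\le C$ up to time $t_*$. In particular $Z$ stays in $A_1<A<r$.

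Since $L^*G_r=0$ there, the process $G_r(Z_t)\exp\left(-\int_0^t\operatorname{div}b(Z)\,dt'\right)$, stopped at $t_*$, is a bounded martingale. The identity $\operatorname{div}(\rho_\varepsilon N_\varepsilon)=0$ and the bound $|\nabla\ln\rho_\varepsilon|\le C/A$ give

$$
\frac d{dt}\ln\rho_\varepsilon(Y)=\operatorname{div}N_\varepsilon(Y)+O(1)=\operatorname{div}b(Z)+O(1).
$$

Consequently

$$
\frac{G_r(z)}{\rho_\varepsilon(z)}=e^{O(t_0)}\,E\,\frac{G_r(Z_{t_*})}{\rho_\varepsilon(Y_{t_*})}, \tag{17}
$$

and the ratio under the expectation is bounded, by (12).

We next show that $Y_{t_*}$ converges for each noise path. By the Arzelà–Ascoli theorem, subsequences of $(u,\theta)$ converge locally uniformly on $(0,t_*]$. Every limit solves (16) with $\varepsilon=0$, and satisfies $ct\le u\le Ct$ and $|\theta|\le\theta_0$. It follows that $d|\theta|/dt\le-c|\theta|/t+C$. Multiplying by $t^c$ and integrating from zero gives $|\theta|\le Ct$.

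For two such limits, the differences $\hat u$ and $\hat\theta$ vanish at $t=0$ and satisfy

$$
\frac{d|\hat u|}{dt}\le C\big(|\hat u|+|\hat\theta|\big),\qquad \frac{d|\hat\theta|}{dt}\le C\left(\frac{|\hat u|}t+|\hat\theta|\right). \tag{18}
$$

In the second inequality we used $|\theta|\le Ct$ and dropped the difference of the sines, which has the favorable sign. Let $D(t)=\sup_{t'\le t}|\hat\theta(t')|$. The first inequality gives $|\hat u|\le CtD(t)$, and the second then gives $D(t)\le C\int_0^tD$. Hence $D=0$ and the limit is unique.

By bounded convergence, the expectation in (17) has a finite positive limit that depends only on $t_0$ and the limiting $a_0$. Any two limit points of $G_r(z)/\rho_\varepsilon(z)$ therefore differ by a factor $e^{O(t_0)}$. Letting $t_0\to0$ proves (15). Uniformity in $a_0$ and continuity of $U$ follow because $a_0$ was allowed to vary along the sequence.

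At $\varepsilon=0$ the argument applies to $G_\infty$ in any sector $|\theta|\le\theta_1<\pi$. Indeed, (16) brings $Y$ into the cone within a bounded interval of the time $\int dt/u$, during which $u$ changes by a bounded factor.

Successive avalanche starting points form a Markov chain on the circle $A=A_+$. By ellipticity it satisfies Doeblin's condition, and the mean time between starts is finite. Khasminskii's construction [13] then gives a unique stationary law, equal to the mean occupation measure of one cycle divided by the mean cycle length. For $A>A_+$ its density is thus a constant times an average of $G_\infty$ over $a_0$. This proves (5).

We turn to the size law. It suffices to treat sequences with $s\to\infty$, $\varepsilon s\to x$ and $a_0$ convergent. Put $r=\delta s$, where $\delta$ is fixed and so small that $\varepsilon r\le\delta_0$. The rescaled mode $a(t/s)/s$ has size $S/s$, linear coefficient $\Gamma/s$, nonlinear drift $N_{\varepsilon s}$ and noise strength $\sigma s^{-3/2}$. On bounded time intervals it therefore follows bounded orbits of $N_x$ with probability tending to one. We use (6)–(8) in these units, with $x$ in place of $\varepsilon$.

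Let $\psi$ be smooth and vanish for $A\le\delta/2$ and for $|\theta|\ge\theta_0$. Dynkin's formula, (12), (15) and the divergence theorem give

$$
\begin{aligned}
s^\nu E\,\psi\big(a(T_r)/s\big)&=s^\nu\int G_r\,L[\psi(\cdot/s)]\\
&\longrightarrow U\int_{A<\delta}\rho_xN_x\cdot\nabla\psi=U\int_{A=\delta}\psi\,d\Xi .
\end{aligned}\tag{19}
$$

Given $K$, take $\delta$ small enough that the loops with larger labels cross the circle $A=\delta$ outward within $|\theta|<\theta_0/2$. By (19), the mode exits onto one of these loops with probability $(U\mu K^{-\nu}+o(1))s^{-\nu}$ on each side of the ray.

Every orbit of $N_x$ with $\theta\ne0$ tends to the origin along $\theta=\pi$. We must check that the noisy mode adds little size after following it there. Suppose that, in the original units, it has reached $A\le\eta^2s$ and $1+\cos\theta\le\eta$, with $\eta$ small. Run it until it leaves $1/\eta<A<\eta s$.

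In this region $L(1+\cos\theta)\le C/A\le C\eta$, and the mean time spent there is bounded by (11). The mode therefore leaves a fixed sector around $\pi$, chosen so that $h\le-\mu/2$ in it, with probability $O(\eta)$. Within that sector $LA\le0$, so it reaches $\eta s$ there with probability at most $\eta$. Once it is at $A=1/\eta$, its chance of returning to $\eta s$ before the avalanche ends tends to zero by (13). Finally, (11) bounds the mean size collected before $T_{\eta s}$ by $C\eta s$. Thus, with probability $1-O(\sqrt\eta)-o(1)$, the rest of the avalanche has amplitude below $\eta s$ and size below $\sqrt\eta\,s$.

Since $\eta$ is arbitrary, $(S-S^{(r)})/s$ converges in probability, given the exit point on the outer circle, to the size of the forward orbit through that point. The convergence is uniform on closed arcs that omit $\theta=0$. For fixed $\delta$, the total probability of an outer exit is $O(s^{-\nu})$ by (13), so the exceptional paths contribute $o(s^{-\nu})$. The limit measure in (19) has no atoms, so a shrinking arc around $\theta=0$ is negligible.

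Exit points with $|\theta|\ge\theta_0/2$ have forward orbits of size $O(\delta)$. For the others the forward size is $\mathcal S_\pm(K)-O(\delta)$, because $\dot A\ge cA^2$ on the part of the loop that precedes the exit. Inverting (7), we conclude that for each $y>0$ the upper and lower limits of $s^\nu P(S-S^{(r)}>ys)$ both tend, as $\delta\to0$, to

$$
U\mu\,(J_+^\nu+J_-^\nu)\left(\frac{x}{e^{xy}-1}\right)^\nu .
$$

For $y<1$, (14) gives $s^\nu P\big(S^{(r)}>(1-y)s\big)\le C\delta^{k-\nu}(1-y)^{-k}$. Letting $\delta\to0$ and then $y\to1$ proves (4), with

$$
C_S=U\mu\,(J_+^\nu+J_-^\nu).
$$

The same argument applies to the peak amplitude at $\varepsilon=0$. By (6) a loop peaks at $Km_\pm^{1/\nu}$, where $m_\pm$ is the maximum of $m$ on the corresponding side. This gives $C_H=U\mu(m_++m_-)$ and completes the proof of (iii) and (iv).

The bump can now be read from (4). Histograms with fixed bins in $x=\varepsilon S$, multiplied by $\varepsilon^{-\nu}$, converge as $\varepsilon\to0$ to those of a density proportional to

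$$
\frac{e^x}{(e^x-1)^{\tau}}=x^{-\tau}\mathcal F(x),\qquad \mathcal F(x)=e^{(1-\tau/2)x}\left(\frac{x/2}{\sinh(x/2)}\right)^{\tau},\qquad \tau=1+\nu. \tag{20}
$$

The function $\ln\mathcal F$ is strictly concave. Its slope is $1-\tau/2$ at zero and tends to $1-\tau<0$ at infinity. Hence the distribution rises above its power law before falling off if and only if $\tau<2$, and $\mathcal F$ then has a single maximum. At $\tau=3/2$ this maximum is $\mathcal F\approx1.30$, at $x\approx2.15$. For this exponent the same function is known in another role, as the law of excursion lengths of the Ornstein–Uhlenbeck process [14].

Once $\tau$ is given, (20) has no free shape parameter. The frequency, the linear growth rate, the noise level and the thresholds enter (4) only through $C_S$. The exponent itself varies with the couplings. For real $\beta_a>\beta_{a^\dagger}$ with $\beta_a+\beta_{a^\dagger}>\alpha$ it is

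$$
\tau=1+\frac{\beta_a-\beta_{a^\dagger}}{\beta_a+\beta_{a^\dagger}-\alpha},
$$

which equals $3/2$ exactly when $\beta_a+\alpha=3\beta_{a^\dagger}$.

The other two regimes are simpler. In case (i), $h$ is negative on both rays, so $h-RM\sin^2\theta\le-c$ for large $M$. The function $W=Ae^{M\cos\theta}$ has bounded gradient and satisfies $LW\le-cA^2+C$ for $A\ge A_-$. It follows that $L(-1/W)\le-c$ outside a fixed disc, and the argument leading to (11) gives an exponential bound on $T$. Itô's formula gives

$$
cS\le W(a_0)+CT+\mathcal M_T,
$$

where the martingale $\mathcal M_t$ has quadratic variation at most $Ct$. For small $c'$ and large $s$, the event $S>s$ therefore requires either $T>c's$ or $\sup_{t\le c's}\mathcal M_t>cs/2$. Both have exponentially small probability, which proves (i).

In case (ii), $h(\pi)>0$. By ellipticity the mode reaches a narrow cone around $\theta=\pi$, at any prescribed large amplitude, with positive probability before the avalanche ends. Restart the clock and the noise there. While $|\sigma B|\le1$, the path $Y=a-\sigma B$ stays in the cone and satisfies $d|Y|/dt\ge c|Y|^2$. It blows up within a bounded time, and the noise obeys this bound for that long with positive probability.

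The proof of (5) also extends to the flows of [8], $dz=(z^{n+1}+p(z))\,dt+\sigma\,dB$, where $n\ge1$ and $p$ is a complex polynomial of degree at most $n$. They are nonexplosive and positive recurrent [8], so $ET$ is bounded on the starting circle and the cycle construction applies. The invariant density of the leading flow is $\rho_0=A^{-2n-2}$. For

$$
\bar\rho=\rho_0\exp\left[-(1+A^{-1/2})\cos n\theta\right]
$$

we have

$$
-\frac{L^*\bar\rho}{A^n\bar\rho}=n(1+A^{-1/2})\sin^2n\theta+\tfrac12A^{-1/2}\cos^2n\theta+O(A^{-1})>0
$$

at large $A$. As before, this gives $G_\infty\le C\rho_0$.

Measure $\theta$ from an outgoing ray and put $u=|Y|^{-n}$. Then (16) becomes $\dot u=n\cos n\theta+e_1$ and $u\dot\theta=-\sin n\theta+e_2$, where $e_i$, $\partial_\theta e_i$ and $u\,\partial_ue_i$ are $O(u^{1/n})$. The limits obey $|\theta|\le Ct^{1/n}$, and the error factor in (17) is $e^{O(t_0^{1/n})}$. The uniqueness argument gives $|\hat u|\le CtD(t)$ and $D(t)\le C\int_0^tv^{1/n-1}D(v)\,dv$, so again $D=0$. Therefore

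$$
|z|^{2n+2}\rho(z)\longrightarrow C_j\in(0,\infty),\qquad |z|\to\infty, \tag{21}
$$

uniformly on closed subsectors of $|\arg z-2\pi j/n|<\pi/n$, for $j=0,\dots,n-1$.

In summary, a single noisy brain wave mode can generate a size distribution with a power law, a bump and a cutoff. The power law appears on the open set of couplings $R_a\sin\Phi<-\alpha$ and needs no tuning of the frequency. Weak saturation supplies the cutoff, and it forces a bump whenever the exponent is below $2$. In the range $|R_a\sin\Phi|<\alpha$, where the critical frequency was identified, the tails are exponentially bounded at every fixed noise level.

This mechanism does not single out the exponent $3/2$, and the durations in (i) and (iv) have no power law tail. One mode therefore does not account for both exponents of [1]. We have not treated the boundaries $R_a\sin\Phi=\pm\alpha$, complex $\alpha$ or $\varepsilon$, or coupled modes. Within its range, (20) can be tested directly, since the measured exponent fixes the height of the bump and the whole shape of the cutoff.

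---

[1] J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).

[2] S. Zapperi, K. B. Lauritsen, and H. E. Stanley, Phys. Rev. Lett. **75**, 4071 (1995).

[3] V. L. Galinsky and L. R. Frank, *Neuronal avalanches and critical dynamics of brain waves*, arXiv:2111.07479.

[4] J. Bec, M. Cencini, and R. Hillerbrand, Physica D **226**, 11 (2007).

[5] K. Gawędzki, D. P. Herzog, and J. Wehr, Commun. Math. Phys. **308**, 49 (2011).

[6] A. Athreya, T. Kolba, and J. C. Mattingly, Electron. J. Probab. **17**, no. 96 (2012).

[7] J. Birrell, D. P. Herzog, and J. Wehr, Stochastic Process. Appl. **122**, 1519 (2012).

[8] D. P. Herzog and J. C. Mattingly, *Noise-induced stabilization of planar flows I, II*, Electron. J. Probab. **20** (2015); part I is arXiv:1404.0957.

[9] V. L. Galinsky and L. R. Frank, *The nature of the action potential*, arXiv:2401.18051.

[10] R. G. Pinsky, *Positive Harmonic Functions and Diffusion* (Cambridge University Press, 1995).

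[11] P. J. Fitzsimmons and J. Pitman, Stochastic Process. Appl. **79**, 117 (1999).

[12] M. Leimbach and M. Scheutzow, *Blow-up of a stable stochastic differential equation*, J. Dynam. Differential Equations **29**, 345 (2017).

[13] R. Khasminskii, *Stochastic Stability of Differential Equations*, 2nd ed. (Springer, 2012), Chap. 4.

[14] J. Pitman and M. Yor, *On the lengths of excursions of some Markov processes*, in Séminaire de Probabilités XXXI (Springer, 1997).
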